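# A Short Proof of Linear Convergence for Delay-Tolerant Distributed Directed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTAC-ADDOPT, studied by Doostmohammadian, Kasagatta Ramesh and Aghasi, minimizes a sum of smooth strongly convex costs over a strongly connected digraph with fixed, heterogeneous link delays. We give a short proof that it converges linearly. Solving the linear part of the algorithm removes the gradient tracker and leaves a gradient step plus a summable convolution. One weighted sum of a scalar inequality then gives convergence for $0<\alpha<2/(l(1+2\Gamma))$. Here $l$ is the smoothness constant, and $\Gamma$ is an explicit series determined by the weights and delays. The only results quoted are the convergence theorem for finite Markov chains and two textbook gradient inequalities.

**Highlights**

- The proof needs no adapted norm, tracking-error estimate, system of inequalities or characteristic polynomial.
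- The step-size range is explicit and does not depend on the strong-convexity constant.

## 1. Introduction

Gradient tracking lets a network of agents reach the exact minimizer of a shared objective with a constant step size. On directed links with latency, the known convergence proofs are much longer than the algorithm. Most of that length comes from estimating internal variables that can be eliminated exactly.

### 1.1. Problem and Contributions

A group of $n$ agents seeks the solution $z^*$ of

$$\min_{z\in\mathbb R^m}F(z)=\sum_{i=1}^n f_i(z),\tag{1}$$

where each $f_i$ is $s$-strongly convex, $s>0$, and has an $l$-Lipschitz gradient. The main result of [1] (Lemmas 5, 6 and 9 there) is that DTAC-ADDOPT solves (1) at a linear rate, under arbitrary fixed bounded delays, for every step size below a threshold.

Without delays the method is ADD-OPT [2], a close relative of Push-DIGing [3]. The proof in [2] constructs a contracting norm and bounds three coupled errors. It then locates the spectral radius of a $3\times3$ matrix and absorbs a time-varying perturbation. The closest works on delays, [1] and [4], carry this scheme over to an augmented graph. The proof in [3] instead closes a cycle of four gain estimates. Other tracking algorithms that tolerate delays are analyzed in [5, 6].

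Our contribution is a proof with one error bound and one expansion of a square. The delays enter only through Lemma 1. Section 5 relates our threshold to that of [1].

The underlying ideas have precedents. Virtual nodes for delays are used in [7]. Optimization methods are viewed as linear systems in feedback with a gradient in [8], and gradient tracking is treated this way in [9, 10]. In particular, [10] separates an integrator from stable filters on undirected delay-free graphs by diagonalizing the weights. Passivity is applied to gradient descent in [11] and to a continuous-time algorithm with delays in [12]. Convolution bounds by sums of matrix-power norms appear in [13]. Our last step is the classical exponential weighting of input–output stability theory [14], a form of which is used in [3].

### 1.2. Applications

A typical instance is distributed ridge regression, with $f_i(z)=\frac12\|M_iz-b_i\|^2+\frac s2\|z\|^2$ and $l=s+\max_i\|M_i\|_2^2$. Our step-size range does not collapse as the regularization $s$ tends to zero.

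### 1.3. Paper Organization

Section 2 describes the network. Section 3 states the algorithm and the theorem, which is proved in Section 4. Section 5 contains comparisons and examples that the proof does not use. Section 6 concludes.

### 1.4. Notations

The agents' vectors form the rows of $n\times m$ arrays, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Row $i$ of $\nabla\mathbf f(\mathbf z)$ is the gradient of $f_i$ at row $i$ of $\mathbf z$. The spectral norm is $\|\cdot\|_2$, and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ is the orthogonal projection onto consensus.

All sequences vanish at negative times. We write

$$(A*b)_k=\sum_{j=0}^kA_jb_{k-j},\qquad \Delta b_k=b_k-b_{k-1}.$$

Convolution is associative, and $A*\Delta b=\Delta A*b$. A sequence converges *geometrically* if its distance to the limit is $O(\gamma^k)$ for some $\gamma\in(0,1)$.

## 2. Preliminaries

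We use two standard facts.

**(F1)** [15, Theorems 2.1.5 and 2.1.9] If $f$ is $s$-strongly convex with $l$-Lipschitz gradient and $v=\nabla f(z)-\nabla f(z')$, then $\langle v,z-z'\rangle\ge\max\{\|v\|^2/l,\ s\|z-z'\|^2\}$.

**(F2)** [16, Section 1.5 and Theorem 4.9] If $A$ is column stochastic, irreducible and aperiodic, then $A^k\to\bar p\,\mathbf 1^\top$ geometrically, where $\bar p=A\bar p$ is a positive probability vector.

### 2.1. Algebraic Graph Theory

The link $j\to i$ has weight $C_{ij}>0$. If there is no such link, $C_{ij}=0$.

**Assumption 1.** The digraph is strongly connected, and each column of $C$ sums to one.

### 2.2. Augmented Formulation

**Assumption 2.** Each link $j\to i$ has a fixed integer delay $\tau_{ij}\in[0,\bar\tau]$.

Let $C_r$ keep the entries of $C$ whose delay is $r$ and be zero elsewhere. Define the *impulse response* of the network by

$$R_0=I,\qquad R_{k+1}=\sum_{r=0}^{\bar\tau}C_rR_{k-r}\quad(k\ge0).\tag{2}$$

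By linearity and time invariance,

$$a_k=\sum_rC_ra_{k-1-r}+b_k\ \text{ for all }k\ge0\quad\Longleftrightarrow\quad a=R*b.\tag{3}$$

The *augmented graph* replaces each link $j\to i$ by a path through $\tau_{ij}$ new relay nodes. The first edge of the path has weight $C_{ij}$, and the others have weight $1$.

**Assumption 3.** The augmented graph is aperiodic, and $R_k\mathbf 1$ has positive entries for all $k\ge0$.

This is automatic in the usual setting $C_{ii}>0$, $\tau_{ii}=0$, where $(R_k)_{ii}\ge C_{ii}^k$. It adds nothing to what [1] uses. The second condition says that the algorithm never divides by zero. The first is necessary for the convergence of matrix powers in [1, Lemma 3], and Section 5.3 shows that it cannot be dropped.

## 3. The Main Algorithm

**Algorithm 1 (DTAC-ADDOPT [1, Eqs. (12)–(15)]).** Choose any $\mathbf x_0$, and set $\mathbf y_0=\mathbf 1$, $\mathbf z_0=\mathbf x_0$ and $\mathbf g_0=\nabla\mathbf f(\mathbf z_0)$. Nothing is sent before time $0$. With $Y_k=\operatorname{diag}(\mathbf y_k)$, iterate

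$$\begin{aligned}
\mathbf x_{k+1}&=\textstyle\sum_rC_r\mathbf x_{k-r}-\alpha\mathbf g_k,\\
\mathbf y_{k+1}&=\textstyle\sum_rC_r\mathbf y_{k-r},\\
\mathbf z_{k+1}&=Y_{k+1}^{-1}\mathbf x_{k+1},\\
\mathbf g_{k+1}&=\textstyle\sum_rC_r\mathbf g_{k-r}+\nabla\mathbf f(\mathbf z_{k+1})-\nabla\mathbf f(\mathbf z_k).
\end{aligned}\tag{4}$$

**Lemma 1.** *Let Assumptions 1–3 hold.*

*(a) There is a positive vector $p$, with $\beta:=\mathbf 1^\top p\le1$, such that $R_k\to R_\infty:=p\mathbf 1^\top$ geometrically.*

*(b) If $b_k\to0$ geometrically, then $(R*b)_k\to R_\infty\sum_{j\ge0}b_j$ geometrically.*

*Proof.* (a) The weight matrix $A$ of the augmented graph satisfies the hypotheses of (F2). Under $A$, a value held by agent $j$ at time $k$ reaches its out-neighbor $i$ at time $k+1+\tau_{ij}$, multiplied by $C_{ij}$. So the agent-to-agent block of $A^k$ obeys (2) and equals $R_k$. Take $p$ to be the agents' part of $\bar p$.

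(b) The difference from the limit is $\sum_{j\le k}(R_{k-j}-R_\infty)b_j-R_\infty\sum_{j>k}b_j$. This is $O((k+1)\gamma^k)$ for some $\gamma<1$. ∎

By (3), $\mathbf y_k=R_k\mathbf 1$. Hence $Y_k\to Y_\infty:=n\operatorname{diag}(p)$ geometrically, and $Y_\infty^{-1}R_\infty=\Pi$. Lemma 1(b) with $b=\Delta R$ shows that $K:=R*\Delta R$ converges geometrically to $R_\infty^2=\beta R_\infty$. Therefore

$$H_k:=Y_\infty^{-1}K_k-\beta\Pi\to0\ \text{ geometrically},\qquad \Gamma:=\sum_{k\ge0}\|H_k\|_2<\infty.\tag{5}$$

The number $\Gamma$ depends only on the weights and delays.

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

$$0<\alpha<\alpha_*:=\frac{2}{l(1+2\Gamma)}.\tag{6}$$

*Then there is $\lambda>1$ such that, for every $\mathbf x_0$, Algorithm 1 satisfies $\|\mathbf z_k-\mathbf 1z^{*\top}\|=O(\lambda^{-k})$. Moreover, $\mathbf x_k\to Y_\infty\mathbf 1z^{*\top}$ and $\mathbf g_k\to0$ geometrically.*

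The proof occupies Section 4.

**Remark 1.** Only finitely many delay patterns are bounded by $\bar\tau$. The largest of their values of $\Gamma$ gives one range, depending on $C$, $\bar\tau$ and $l$, that serves all patterns satisfying the assumptions.

## 4. Convergence and Proof of Theorem 1

Replacing $\mathbf x_k$ by $\mathbf x_k-\mathbf y_kz^{*\top}$ and $f_i$ by $f_i(\cdot+z^*)$ preserves (4), so assume $z^*=0$. Put

$$\mathbf u=\nabla\mathbf f(0),\qquad \mathbf v_k=\nabla\mathbf f(\mathbf z_k)-\mathbf u,\qquad q_k=\sqrt{l\langle\mathbf v_k,\mathbf z_k\rangle}\qquad(k\ge0).$$

Optimality gives $\mathbf 1^\top\mathbf u=0$. Summing (F1) over the agents gives

$$\|\mathbf v_k\|\le q_k,\qquad \|\mathbf z_k\|\le q_k/\sqrt{sl}.\tag{7}$$

We show that $q_k$ decays geometrically.

**Step-I: Solve the linear part.**

Applying (3) first to $\mathbf g$ and then to $\mathbf x$ gives

$$\mathbf g_k=R_k\mathbf u+(\Delta R*\mathbf v)_k,\qquad \mathbf x_k=\boldsymbol\xi_k-\alpha(K*\mathbf v)_{k-1},\tag{8}$$

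where $\boldsymbol\xi_k=R_k\mathbf x_0-\alpha(R*R\mathbf u)_{k-1}$. Since $R_\infty\mathbf u=0$, the sequence $R_k\mathbf u$ tends to zero geometrically. By Lemma 1, $Y_\infty^{-1}\boldsymbol\xi_k$ converges geometrically to

$$\mathbf w_0:=\Pi\Big(\mathbf x_0-\alpha\sum_{j\ge0}R_j\mathbf u\Big).$$

Starting from this consensus point, define

$$\mathbf w_{k+1}=\mathbf w_k-\alpha\beta\,\Pi\mathbf v_k,\qquad \mathbf e_k=\mathbf z_k-\mathbf w_k.\tag{9}$$

Multiply the second identity in (8) by $Y_\infty^{-1}$, and use $\mathbf x_k=Y_k\mathbf z_k$ and $Y_\infty^{-1}K_j=\beta\Pi+H_j$. This gives

$$\mathbf e_k=-\alpha(H*\mathbf v)_{k-1}+(Y_\infty^{-1}\boldsymbol\xi_k-\mathbf w_0)+(I-Y_\infty^{-1}Y_k)\mathbf z_k.$$

By (5) and (7), there are a constant $T$ and a number $\gamma\in(0,1)$, the latter depending only on the network, such that $\|H_k\|_2\le T\gamma^k$ and

$$\|\mathbf e_k\|\le\alpha\sum_{j<k}\|H_j\|_2\,q_{k-1-j}+T\gamma^k(1+q_k).\tag{10}$$

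**Step-II: Expand a square.**

Since $\Pi$ is an orthogonal projection and $\Pi\mathbf w_k=\mathbf w_k$, (7) and (9) give

$$\|\mathbf w_{k+1}\|^2\le\|\mathbf w_k\|^2-2\alpha\beta\langle\mathbf v_k,\mathbf w_k\rangle+\alpha^2\beta^2q_k^2.$$

Also $\langle\mathbf v_k,\mathbf w_k\rangle=\langle\mathbf v_k,\mathbf z_k-\mathbf e_k\rangle\ge q_k^2/l-q_k\|\mathbf e_k\|$. As $\beta\le1$, we obtain

$$\Big(\frac1l-\frac\alpha2\Big)q_k^2\le q_k\|\mathbf e_k\|+\frac{\|\mathbf w_k\|^2-\|\mathbf w_{k+1}\|^2}{2\alpha\beta}.\tag{11}$$

**Step-III: Sum with exponential weights.**

For $\lambda\in(1,1/\gamma)$ and a finite horizon $t$, write $|b|=\big(\sum_{k=0}^t\lambda^{2k}\|b_k\|^2\big)^{1/2}$. Delaying a sequence by $j$ steps multiplies this norm by at most $\lambda^j$.

Choose $k_0$ with $T\gamma^{k_0}\le\lambda-1$. The triangle inequality applied to (10) gives

$$|\mathbf e|\le\phi|q|+D,\qquad \phi:=\alpha\sum_{j\ge0}\lambda^{j+1}\|H_j\|_2+\lambda-1,$$

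where $D=T/(1-\lambda\gamma)+T\sum_{k<k_0}q_k$ does not depend on $t$. By (7), also $|\mathbf w|\le|\mathbf z|+|\mathbf e|\le(\phi+1/\sqrt{sl})|q|+D$.

Multiply (11) by $\lambda^{2k}$ and sum over $0\le k\le t$. Use Cauchy–Schwarz on the first term on the right. For the second, use

$$\sum_{k=0}^t\lambda^{2k}\big(\|\mathbf w_k\|^2-\|\mathbf w_{k+1}\|^2\big)\le\|\mathbf w_0\|^2+(1-\lambda^{-2})|\mathbf w|^2.$$

Inserting the bounds on $|\mathbf e|$ and $|\mathbf w|$ yields

$$\Big(\frac1l-\frac\alpha2\Big)|q|^2\le\psi(\lambda)|q|^2+D'(1+|q|),\qquad \psi(\lambda):=\phi+\frac{1-\lambda^{-2}}{2\alpha\beta}\Big(\phi+\frac1{\sqrt{sl}}\Big)^2,\tag{12}$$

with $D'$ independent of $t$.

As $\lambda\downarrow1$, we have $\psi(\lambda)\to\alpha\Gamma$. Condition (6) says exactly that $\alpha\Gamma<1/l-\alpha/2$. So we can fix $\lambda\in(1,1/\gamma)$, independently of $\mathbf x_0$, with

$$\psi(\lambda)<\frac1l-\frac\alpha2.\tag{13}$$

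Then (12) bounds $|q|$ uniformly in $t$. Thus $q_k=O(\lambda^{-k})$, and (7) gives the same bound for $\mathbf z_k$ and $\mathbf v_k$. The remaining claims follow from $\mathbf x_k=Y_k\mathbf z_k$ and the first identity in (8). ∎

## 5. Comparisons and Examples

### 5.1. Dependence on Mixing and Delay

Let $S_k=R_k-R_\infty$ for $k\ge0$, and let $\Sigma=\sum_{k\ge0}\|S_k\|_2$. Let $\pi$ be the stationary probability vector of $C$.

**Lemma 2.** *Under Assumptions 1–3,*

$$\alpha_*\ \ge\ \frac1{l\,\|Y_\infty^{-1}\|_2(1+2\Sigma)^2}\ \ge\ \frac{n\min_i\pi_i}{(\bar\tau+1)\,l\,(1+2\Sigma)^2}.$$

*Proof.* Expanding $K=R*\Delta R$ gives $K_k-R_\infty^2=R_\infty S_k+S_kR_\infty+(S*\Delta S)_k$. Since $\|R_\infty\|_2=\|I-S_0\|_2\le1+\Sigma$, we get $\Gamma\le\|Y_\infty^{-1}\|_2(2\Sigma+4\Sigma^2)$. The first inequality follows because $\|Y_\infty^{-1}\|_2\ge1$.

In the stationary vector $\bar p$, every relay of the link $j\to i$ carries $C_{ij}p_j$. Hence $Cp=p$, so $p=\beta\pi$. Moreover $1=\beta+\sum_{i,j}\tau_{ij}C_{ij}p_j\le(\bar\tau+1)\beta$, which gives the second inequality. ∎

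### 5.2. The Step-Size Range of [1]

Put $N=n(\bar\tau+1)$. The augmented matrix $\overline C$ has first block column $(C_0;\dots;C_{\bar\tau})$, identity blocks on the block superdiagonal, and zeros elsewhere [4, Eq. (7)]. Its powers tend to $\overline C_\infty=\bar\pi\mathbf 1^\top$, and the leading block of $\overline C^k$ is $R_k$. The estimates in [1] use the following constants:

- $\kappa=\|\overline C-I\|_2$ and $\epsilon=\|I-\overline C_\infty\|_2$.
- $\sigma<1$ is the norm of $\overline C-\overline C_\infty$ with respect to some vector norm $\|\cdot\|_\circ$.
- $c,d$ are constants with $\|\cdot\|_2\le c\|\cdot\|_\circ$ and $\|\cdot\|_\circ\le d\|\cdot\|_2$, as in [2].
- $y_+$ and $y_-$ are the suprema over $k$ of the entries of $\overline C^k\widehat{\mathbf y}_0$ and of their reciprocals, where $\widehat{\mathbf y}_0$ is the augmented initial weight vector.

The range [1, Eq. (47)] is $0<\alpha<\min\{\alpha_3,1/(Nl)\}$, where $\alpha_3$ is the positive root of a quadratic. With $a=\alpha l$ and $B=cd\epsilon y_-/(1-\sigma)^2$, it reads

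$$0<a<\frac1N,\qquad aB\Big[1-\sigma+\kappa+a\,y_+y_-\Big(1+\frac l{Ns}\Big)\Big]<1.\tag{14}$$

From $\overline C^k-\overline C_\infty=(\overline C-\overline C_\infty)^k(I-\overline C_\infty)$ we also have

$$\|\overline C^k-\overline C_\infty\|_2\le cd\epsilon\,\sigma^k.\tag{15}$$

The derivation of (14) treats all $N$ nodes as forming ratios and taking gradient steps. It therefore concerns the delay-free recursion (4) with matrix $\overline C$, in which each $f_i$ is repeated $\bar\tau+1$ times. We call this the *$N$-node recursion* and start it from $\widehat{\mathbf y}_0=\mathbf 1_N$. It coincides with Algorithm 1 when $\bar\tau=0$. Otherwise the two differ, because packets in transit take no gradient steps. Theorem 1 covers both.

**Lemma 3.** *If $\sigma<1$ and $y_-<\infty$, then Theorem 1 applies to the $N$-node recursion, and (14) implies (6) for it.*

*Proof.* Finiteness of $y_-$ gives $\overline C^k\mathbf 1>0$ and $\bar\pi>0$. So $\overline C$ is primitive, and Assumptions 1–3 hold.

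For this recursion, $S_k=\overline C^k-\overline C_\infty$ and

$$K_k-\overline C_\infty=(k+1)S_k-kS_{k-1}=S_k+kS_{k-1}(\overline C-I).$$

Summing each expression with (15) gives $\Gamma\le\chi B$, where $\chi=\min\{2,\,1-\sigma+\kappa\}$. Since $y_+y_-\ge1$ and $l/(Ns)\ge1/N>a$, (14) implies

$$a\Gamma\Big(1+\frac{a(1+a)}2\Big)\le aB\big(\chi+a(1+a)\big)<1.$$

Finally, $\big(1-\frac a2\big)\big(1+\frac{a(1+a)}2\big)=1+\frac{a^2(1-a)}4\ge1$. Hence $a\Gamma<1-a/2$, which is (6). ∎

**Remark 2.** For Algorithm 1 itself with $\bar\tau\ge1$, the links start empty, so $\widehat{\mathbf y}_0=(\mathbf 1;0;\dots;0)$ (see [4, footnote 3]). Then $y_-=\infty$, and (14) as written admits no step size, whereas (6) is always nonempty.

One can repair (14) by taking $y_\pm$ over the agents only. By (15), $\Sigma\le cd\epsilon/(1-\sigma)$. As $cd\epsilon\ge1$, Lemma 2 gives

$$\alpha_*\ge\frac{(1-\sigma)^2}{9(cd\epsilon)^2\,l\,y_-}.$$

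Here $\kappa\ge1$, because $\overline C$ has a zero diagonal entry. So the repaired range lies inside (6) when $c$ is replaced by $9c^2d\epsilon$. This is again a valid equivalence constant, and [1] does not fix these constants. We do not claim the inclusion of the repaired range for the smallest possible $c,d$.

### 5.3. Academic Examples

**Size of the range.** For one agent without delay, $\Gamma=0$, and (6) is the sharp gradient-descent range $\alpha<2/l$. For $C=\Pi$ with $n\ge2$ and no delays, $H_0=-H_1=I-\Pi$ and all later $H_k$ vanish. So $\alpha_*=2/(5l)$ for every $n$, while (14) requires $\alpha<1/(nl)$.

**The rate.** Fix $\nu\in(0,1)$ and take $\lambda^{-1}=1-\nu\alpha\beta s$. As $\alpha\to0$, we have $\psi(\lambda)\to\nu/l$, so (13) holds. For all small $\alpha$ the error is therefore $O((1-\nu\alpha\beta s)^k)$.

No $\nu>1$ works in general. With $C=\Pi$, no delays, $f_i(z)=sz^2/2$ and equal starting points, $\beta=1$ and $\mathbf z_k=(1-\alpha s)^k\mathbf z_0$. In particular, the factor $1-\alpha Ns$ that appears in [1] is not a valid rate for the iterates.

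**The need for aperiodicity.** Let two agents swap values without delay, so $C_{12}=C_{21}=1$, and take $f_i(z)=sz^2/2$. The difference $h_k$ of their states satisfies $h_1=-(1+\alpha s)h_0$ and a recurrence with characteristic polynomial $(\zeta+1)^2+\alpha s(\zeta-1)$. This polynomial is negative at $-1$, so one root lies on each side of $-1$. If $h_0\ne0$, then $h_1/h_0<-1$, so the lower root is present in $h_k$. The iterates thus diverge for every $\alpha>0$.

## 6. Conclusions and Future Works

Linear convergence of DTAC-ADDOPT follows from one property of the delayed network: its impulse response converges geometrically to a positive matrix $p\mathbf 1^\top$. The resulting step-size range is explicit and independent of $s$. The argument uses the fixed weights and delays assumed in [1]. Extending it to switching graphs or varying delays would require kernels with two time indices and is left open.

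## References

[1] M. Doostmohammadian, N. Kasagatta Ramesh, A. Aghasi, Delay-tolerant augmented-consensus-based distributed directed optimization, arXiv:2510.02889, 2025.

[2] C. Xi, R. Xin, U. A. Khan, ADD-OPT: Accelerated distributed directed optimization, IEEE Trans. Automat. Control 63 (2018); arXiv:1607.04757.

[3] A. Nedić, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim. 27 (2017); arXiv:1607.03218.

[4] E. Makridis, G. Oliva, K. R. Narahari, M. Doostmohammadian, U. A. Khan, T. Charalambous, Distributed optimization with gradient tracking over heterogeneous delay-prone directed networks, arXiv:2504.10964.

[5] Y. Tian, Y. Sun, G. Scutari, Achieving linear convergence in distributed asynchronous multi-agent optimization, arXiv:1803.10359.

[6] J. Zhang, K. You, Fully asynchronous distributed optimization with linear convergence in directed networks, arXiv:1901.08215.

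[7] C. N. Hadjicostis, T. Charalambous, Average consensus in the presence of delays in directed graph topologies, IEEE Trans. Automat. Control 59 (2014).

[8] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).

[9] S. Han, Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory, arXiv:1810.00257.

[10] Q. Tian, L. Chai, J. Xu, Exact worst-case convergence rates of distributed gradient tracking methods, arXiv:2607.23601.

[11] S. Moalemi, J. R. Forbes, Input-output stability of gradient descent: A discrete-time passivity-based approach, arXiv:2411.16074.

[12] T. Hatanaka, N. Chopra, T. Ishizaki, N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, arXiv:1609.04666.

[13] L. Liang, G. Luo, K. Yuan, On the linear speedup of the Push-Pull method for decentralized optimization over digraphs, arXiv:2506.18075.

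[14] C. A. Desoer, M. Vidyasagar, *Feedback Systems: Input-Output Properties*, Academic Press, 1975.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.
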